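# Optimal kernels for jack-knifing with many bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized jack-knifing with $m\ge2$ bandwidths turns a symmetric probability density into a kernel of order $2m$. We minimize the kernel dependent constant in the asymptotic mean integrated squared error over the bandwidth ratios and over all square integrable symmetric densities with a finite moment of order $2m$. The infimum is reached in the limit of coalescing bandwidths, by a density that is unique up to scale. For $m=2,3$ it equals the constant of the classical optimal kernel of Gasser, Müller and Mammitzsch. For every $m\ge4$ it is strictly smaller, and the optimal density has bounded support and infinitely many zeros inside it. The ratio of the two constants always exceeds $0.92$ and tends to $\sqrt{8/(\pi e)}$ as $m\to\infty$.

**Key words:** kernel smoothing, generalized jack-knife, higher order kernels, Mellin transform

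## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R$, and let $\hat f_{n,h}(x)=\frac1{nh}\sum_iK\big(\frac{x-X_i}h\big)$. Write $R(K)=\int K^2$ and $\mu_{j,K}=\int u^jK(u)du$. Fix $m\ge2$ and call $K$ *admissible* if it is a symmetric probability density with finite $R(K)$ and $\mu_{2m,K}$. For distinct positive numbers $r_1,\dots,r_m$, the generalized jack-knife [13, 8] is

$$\tilde f_{n,h}=\sum_{i=1}^mc_i\hat f_{n,r_ih},\qquad c_i=\prod_{j\ne i}\frac{r_j^2}{r_j^2-r_i^2}.$$

This is the kernel estimator based on $L=L_{K,r}=\sum_ic_ir_i^{-1}K(\cdot/r_i)$, a kernel of order $2m$. Its asymptotic mean integrated squared error is

$$AMISE=\frac{R(L)}{nh}+\frac{h^{4m}\mu_{2m,L}^2}{((2m)!)^2}R(f^{(2m)}).$$

At the best $h$ it equals $(T(L)/n)^{4m/(4m+1)}$ times a factor that depends only on $m$ and $f$, where

$$T(L)=R(L)\,|\mu_{2m,L}|^{1/(2m)}.$$

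The best constant that the method can offer is therefore $\tau_m=\inf_{K,r}T(L_{K,r})$, with $K$ admissible.

Sakhanenko [12] studied the choice of $r$ and $K$ for $m=2$. She found no optimal kernel in a class of smooth kernels supported on the whole line, and left the case of bounded support open. Work on more bandwidths has concentrated on a fixed $K$, usually the normal density; see [14] for the limiting kernels and [1] for the choice of $m$.

The natural benchmark is the kernel $G_m$ of Gasser, Müller and Mammitzsch [5]. It is the kernel of order $2m$, supported on $[-1,1]$, that is a polynomial of degree $2m$ there and vanishes at $\pm1$. Put $\gamma_m=T(G_m)$. This is the least value of $T$ among kernels of order $2m$ with the minimal number, $2m-2$, of sign changes [6]. Some restriction is needed, since otherwise $T$ can be made arbitrarily small [9].

The jack-knife comes with a restriction of its own, namely $K\ge0$. We ask whether, under this restriction, it can beat the classical optimal kernel, and by how much. Table 1 summarizes the answer.

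| Bandwidths $m$ | $\gamma_m$ | $\tau_m/\gamma_m$ | Optimal $K$ |
|---|---|---|---|
| 2 | 0.584 | 1 | biweight |
| 3 | 0.901 | 1 | triweight |
| $m\ge4$ | see (9) | in $(0.92,1)$ | bounded support, infinitely many bumps |
| $m\to\infty$ | $\sim m/\pi$ | $\to\sqrt{8/(\pi e)}=0.9678\ldots$ | |

Table 1: The best jack-knife constant compared with the classical one.

Two of our ideas come from sphere packing. OpenAI [10] determined the exponential rate of the Cohn–Elkies bound [3]. That proof estimates a Mellin transform by harmonic measure in a strip. It also builds nearly extremal functions by modifying a Mellin transform and checking signs at saddle points. See [4] for an adaptation to an $L^2$–$L^1$ Fourier inequality. We use both ideas, but none of the theorems of these papers.

Section 2 states the results, section 3 discusses them, and section 4 contains the proofs.

## 2 Main results

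Put $\Theta=u\frac d{du}$ and

$$P(s)=\prod_{j=1}^{m-1}\Big(1-\frac s{2j}\Big),\qquad D=P(-1-\Theta)=\prod_{j=1}^{m-1}\frac{\Theta+2j+1}{2j}.$$

For $m=2$ we get $DK=(3K+uK')/2$, the limiting kernel of [8, 12]. Let $\mathcal H$ be the space of even functions $K$ with $\Theta^jK\in L^2$ for $0\le j\le m-1$, the derivatives being weak derivatives on $u\neq0$. Let $\mathcal K_m$ be the set of admissible kernels in $\mathcal H$, and define

$$S(K)=R(DK)\,\mu_{2m,K}^{1/(2m)},\qquad K\in\mathcal K_m.$$

The first result removes the bandwidth ratios from the problem.

**Proposition 1** *Let $K$ be admissible.*

*(a) For every $r$ there is $\tilde K\in\mathcal K_m$ with $L_{K,r}=D\tilde K$ and $T(L_{K,r})=S(\tilde K)$.*

*(b) If $K\in\mathcal K_m$, then $T(L_{K,r})\to S(K)$ as $r\to(1,\dots,1)$. Hence $\tau_m=\inf_{\mathcal K_m}S$.*

*(c) If $f$ belongs to the Sobolev space $W^{2m,2}(\mathbb R)$, then the mean integrated squared error of $\tilde f_{n,h}$ is at most its AMISE, for all $n$ and $h$.*

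By (c), a small value of $T$ in this class gives a risk bound at every sample size. It cannot come from moving bias into higher order terms.

Let $B_m$ be the probability density proportional to $(1-u^2)_+^m$. We check in section 4.2 that $DB_m=G_m$ and $S(B_m)=\gamma_m$.

**Theorem 1** *For every $m\ge2$ the functional $S$ has a minimizer in $\mathcal K_m$, unique up to scale. For $m=2,3$ it is $B_m$, so that $\tau_m=\gamma_m$.*

This pattern ends at three bandwidths.

**Theorem 2** *Let $m\ge4$. Then $\tau_m<\gamma_m$. The minimizer $K$ belongs to $C^{2m-4}(\mathbb R)$, its support is a bounded interval $[-b,b]$, and its zeros in $(0,b)$ form an infinite sequence increasing to $b$. The kernel $DK$ is a polynomial of degree $2m$ between consecutive zeros of $K$, and it changes sign infinitely often.*

By Proposition 1 (b), a jack-knife with $m\ge4$ distinct and sufficiently close bandwidths then has a smaller constant than $G_m$. The last two theorems measure the gain.

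**Theorem 3** *For every $m\ge2$,*

$$\frac{\tau_m}{\gamma_m}\ge\sqrt{\frac8{\pi e}}\;e^{-1/(5m)}\qquad\text{and}\qquad\frac{\tau_m}{\gamma_m}>0.92.$$

**Theorem 4** *As $m\to\infty$,*

$$\frac{\tau_m}{\gamma_m}\to\sqrt{\frac8{\pi e}},\qquad\text{equivalently}\qquad\frac{\tau_m}m\to\sqrt{\frac8{\pi^3e}}.$$

## 3 Conclusion and discussion

Non-negativity of $K$ alone makes the optimal kernel problem well posed at every order. Up to order six its solution agrees with the one obtained by counting sign changes. From order eight on it is strictly better. The gain in $T$ is always below 8% and tends to about 3.2%, so the polynomial kernels remain a sound practical choice.

Infinitely many contacts with a constraint are known in optimal control with third order state constraints [11], and $m=4$ is the first case in which $D$ has order three. Kernels with infinitely many knots also occur in minimax linear estimation over Hölder classes [15]. Here the phenomenon is forced by a count of zeros, which works for all $m\geq4$ at once.

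The limit in Theorem 4 is the quotient of $\sqrt{e/(2\pi)}$ and $e/4$. The first number is the rate per dimension of the optimal Cohn–Elkies bound [10]. The second is the rate of Levenshtein's Bessel function bound, see [3]. We do not claim a reduction between the two problems.

We have not found $\tau_m$ in closed form for any $m\ge4$, nor the rate of convergence in Theorem 4.

## 4 Proofs

For an even function $K$ put $M_K(s)=\int|u|^sK(u)du$ and $k(t)=e^{t/2}K(e^t)$. Then $M_K(-\frac12+iy)=2\int k(t)e^{iyt}dt$, understood in $L^2$. Under this substitution $\mathcal H$ becomes $W^{m-1,2}(\mathbb R)$ and $D$ becomes $A=P(-\frac12-\frac d{dt})$.

Thus $K\in L^2$ belongs to $\mathcal H$ exactly when $PM_K$ is square integrable on $\operatorname{Re}s=-\frac12$. In that case $M_{DK}=PM_K$ on this line, and

$$R(DK)=\frac1{4\pi}\int\big|(PM_K)(-\tfrac12+iy)\big|^2dy\ge R(K).\tag{1}$$

In particular, $R(DK)^{1/2}$ is a Hilbert norm on $\mathcal H$. The beta integral gives

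$$\beta(s):=M_{B_m}(s)=\prod_{j=0}^m\frac{2j+1}{2j+1+s}.\tag{2}$$

### 4.1 Proof of Proposition 1

(a) Let $t_i=r_i^2$ and $\Pi=\prod_it_i$. The sum $\sum c_it_i^z$ equals $(-1)^{m-1}\Pi$ times the divided difference of $t^{z-1}$ at $t_1,\dots,t_m$. Let $Z=\sum\xi_it_i$, with $\xi$ uniform on the simplex. The Hermite–Genocchi formula gives

$$\sum c_it_i^z=P(2z)\,\Pi\,\mathbb EZ^{z-m}.$$

At $z=0$ this says $\Pi\,\mathbb EZ^{-m}=1$. Let $V$ have the law of $\sqrt Z$ reweighted by $\Pi Z^{-m}$. Then $\min r_i\le V\le\max r_i$, and

$$\sum c_ir_i^s=P(s)\,\mathbb EV^s,\qquad\mathbb EV^{2m}=\Pi.\tag{3}$$

The mixture $\tilde K=\mathbb E[V^{-1}K(\cdot/V)]$ is admissible, and (3) gives $M_L=PM_{\tilde K}$. Since $L\in L^2$, we obtain $\tilde K\in\mathcal H$ and $L=D\tilde K$. Since $P(2m)=(-1)^{m-1}$, we also have $|\mu_{2m,L}|=\mu_{2m,\tilde K}=\Pi\mu_{2m,K}$.

(b) As $r\to(1,\dots,1)$, we have $\Pi\to1$ and $\mathbb EV^{-1/2+iy}\to1$ boundedly. Apply dominated convergence in (1).

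(c) Let $\phi(t)=\cos(x\sqrt t)$. Comparing power series with the help of (2) gives

$$\phi^{(m)}(t)=\frac{(-x^2)^mm!}{(2m)!}\int\cos(xv\sqrt t)B_{m-1}(v)dv.$$

The Lagrange remainder for interpolating $\phi$ at $t_1,\dots,t_m$, evaluated at $0$, then yields $|1-\sum c_i\cos(r_ix)|\le\Pi x^{2m}/(2m)!$. Hence the Fourier transform of $L$ satisfies $|1-\hat L(\omega)|\le|\mu_{2m,L}|\omega^{2m}/(2m)!$. Plancherel's theorem now bounds the integrated squared bias by the second term of the AMISE. The integrated variance is at most $R(L)/(nh)$. ∎

### 4.2 Proof of Theorem 1

On the cone $\mathcal C$ of non-negative $K\in\mathcal H$ with $\mu_{2m,K}<\infty$ consider

$$\Phi(K)=R(DK)+2\int(u^{2m}-1)K(u)du.$$

By (1), $\Phi(K)\ge R(DK)-2\sqrt{2R(DK)}$, so minimizing sequences are bounded in $\mathcal H$. The part of the integral over $[-1,1]$ is weakly continuous. On non-negative functions the remaining part is a supremum of weakly continuous functionals. Hence $\Phi$ has a minimizer in $\mathcal C$, which is unique by strict convexity.

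For $K\in\mathcal K_m$,

$$\min_{c\ge0,\ \sigma>0}\Phi\Big(\frac c\sigma K\big(\tfrac\cdot\sigma\big)\Big)=-\max_{\sigma>0}\frac{\sigma(1-\sigma^{2m}\mu_{2m,K})_+^2}{R(DK)}=-\frac{\max_{0\le x\le1}x(1-x^{2m})^2}{S(K)}.$$

So the minimizer of $\Phi$ is not zero, and the minimizers of $S$ are exactly its normalized dilations.

For compactly supported even $K\in C^{m-1}(\mathbb R)$, integration by parts gives $\mu_{2j,DK}=P(2j)\mu_{2j,K}$. Thus $DB_m$ has order $2m$. It is a polynomial of degree $2m$ on $[-1,1]$ that vanishes at $\pm1$. Therefore $DB_m=G_m$ and $S(B_m)=\gamma_m$. In particular, on $[-1,1]$,

$$G_2=\tfrac{15}{32}(3-10u^2+7u^4),\qquad G_3=\tfrac{35}{256}(15-105u^2+189u^4-99u^6).$$

The formal adjoint of $D$ is $D^*=P(\Theta)$. For $K\in\mathcal K_m$, integration by parts gives

$$\int G_2\,DK=\tfrac{15}{32}\int_{-1}^1(3-7u^4)K,\qquad\int G_3\,DK=\tfrac{35}{256}\int_{-1}^1(15-99u^6)K+\tfrac{105}{64}K(1).$$

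There are no boundary terms at $0$, because $|u|^{1/2}\Theta^jK$ is bounded for $j\le m-2$.

Scale $K$ so that $\mu_{2m,K}=\mu_{2m,B_m}$. Dropping the term with $K(1)$ and extending the integrals to $\mathbb R$ can only decrease the right sides, and turns them into their values at $B_m$. Hence $\int G_m\,DK\ge R(G_m)$. The Cauchy–Schwarz inequality gives $R(DK)\ge R(G_m)$. ∎

### 4.3 Proof of Theorem 2

Let $m\ge4$, and let $K$ minimize $\Phi$.

*Step 1: bounded support.* We use an energy argument of the kind developed for higher order problems in [2]. We have $\Phi(K)/2=\int(|Ak|^2+\omega k)$, where $\omega(t)=2e^{t/2}(e^{2mt}-1)\ge1$ for $t\ge1$. For $t\geq1$ put

$$E(t)=\int_t^\infty(|Ak|^2+\omega k),$$

which decreases to $0$. Suppose $0<E(t)\le1$. Let $\varepsilon=E(t)^{1/(2m-1)}$, $J=[t,t+\varepsilon]$ and $\Delta=E(t)-E(t+\varepsilon)$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Comparison of $k$ with $\tilde k=\chi((\cdot-t)/\varepsilon)k$ gives

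$$E(t+\varepsilon)\le\int_J|A\tilde k|^2\le C\sum_{j=0}^{m-1}\varepsilon^{2(j-m+1)}\int_J|k^{(j)}|^2\le C'\Big[\int_J|Ak|^2+\varepsilon^{1-2m}\Big(\int_Jk\Big)^2\Big].$$

To obtain the last inequality, rescale $J$ to $[0,1]$. The operator $\varepsilon^{m-1}A$ then has a fixed leading coefficient and bounded lower coefficients. The lower derivatives are absorbed by the interpolation inequality $\|\phi\|_{W^{m-2,2}}\le\eta\|\phi^{(m-1)}\|_2+C_\eta\|\phi\|_1$ with small $\eta$. The constants depend only on $m$.

Consequently $E(t+\varepsilon)\le C'(\Delta+\Delta^2/E(t))\le2C'\Delta$, that is,

$$E(t+\varepsilon)\le\frac{2C'}{2C'+1}E(t).$$

When this step is repeated, the lengths $\varepsilon$ decrease geometrically. So $E$ vanishes at a finite point, and $b=\sup\{u:K(u)>0\}$ is finite.

*Step 2: the Euler equation.* Non-negative smooth perturbations are allowed everywhere in $(0,\infty)$, and perturbations of either sign are allowed on the open set $\{K>0\}$. Therefore

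$$D^*DK=1-u^{2m}+\nu\quad\text{on }(0,\infty),\tag{4}$$

where $\nu\ge0$ is a measure carried by the zeros of $K$. The operator $D^*D$ is a positive multiple of $(-1)^{m-1}\prod_{j=1}^{m-1}(\Theta+2j+1)(\Theta-2j)$. It has order $2m-2$, so (4) implies $K\in C^{2m-4}(0,\infty)$.

On an interval where $K>0$, equation (4) gives

$$K(u)=\sum_{j=0}^ma_ju^{2j}+\sum_{j=1}^{m-1}a_j'u^{-2j-1},\qquad a_0>0,\quad a_m\neq0.\tag{5}$$

The operator $D$ annihilates the second sum, so $DK$ is a polynomial of degree $2m$ there.

Let $(e_1,\dots,e_{2m-4})=(-3,-5,\dots,1-2m,\ 6,8,\dots,2m-2)$, and define

$$K_0=K,\qquad K_i=(\Theta-e_i)K_{i-1}=u^{e_i+1}(u^{-e_i}K_{i-1})',\qquad H(v)=\frac{(-1)^{m-1}}vK_{2m-4}(\sqrt v).\tag{6}$$

The two unused factors satisfy $(\Theta-2)(\Theta-4)[u^2H(u^2)]=4u^6H''(u^2)$. By (4), the continuous function $H$ is strictly convex on $(0,1]$. It is strictly concave on each subinterval of $[1,\infty)$ in whose interior $K(\sqrt v)>0$. It is smooth near $1$ if $K(1)>0$.

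*Step 3: zeros can accumulate only at $b$.* If $K$ had infinitely many zeros in $(0,1]$, so would $H$, by (6) and Rolle's theorem. This contradicts strict convexity. Hence $b\ge1$, and $K>0$ on some interval $(0,u_0)$. There the negative powers in (5) are absent, because $K\in L^2$. So $K$ is an even polynomial near $0$, and $K\in C^{2m-4}(\mathbb R)$.

Suppose zeros accumulate at $u_*\in[1,b)$. Then all derivatives of $K$ up to order $2m-4$ vanish at $u_*$, so $K\,1_{\{|u|\le u_*\}}\in\mathcal C$. This function has a strictly smaller value of $\Phi$, which is impossible.

*Step 4: counting zeros.* Suppose that $K$ has exactly $\ell<\infty$ zeros in $(0,b)$. They are minima of $K$, hence zeros of $K_1$. The function $u^3K$ also vanishes at $0$ and $b$, so Rolle's theorem gives $\ell+1$ further zeros of $K_1$ in $(0,b)$.

Every $K_i$ vanishes at $b$. For $2\le i\le m-1$ the function $u^{-e_i}K_{i-1}$ vanishes at $0$ as well, so each of these steps in (6) adds an interior zero. The remaining steps lose none. Counting the endpoint,

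$$H\text{ has at least }2\ell+m\text{ zeros in }(0,b^2].\tag{7}$$

Now let $v_1$ be the least $v\ge1$ with $K(\sqrt v)=0$. By Step 2, the right derivative of $H$ strictly increases on $(0,1)$. If $v_1>1$, it is continuous at $1$ and strictly decreases on $(1,v_1)$. Thus $(0,v_1]$ splits into at most three intervals of strict monotonicity, and contains at most three zeros of $H$. The rest of $(0,b^2]$ splits into at most $\ell$ intervals of strict concavity, each with at most two zeros. Therefore

$$H\text{ has at most }2\ell+3\text{ zeros in }(0,b^2].\tag{8}$$

For $m\ge4$, (7) and (8) are incompatible. So $K$ has infinitely many zeros in $(0,b)$, and by Step 3 they increase to $b$. In particular $K$ is not a multiple of a dilation of $B_m$, and Theorem 1 gives $\tau_m<\gamma_m$.

Finally, $K_1$ changes sign between any two zeros of $K$. By (6) and the mean value theorem, $K_{m-1}$ also changes sign infinitely often. It is a positive multiple of $DK$. ∎

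### 4.4 Proof of Theorem 3

We first compute $\gamma_m$. Let $a$ be the leading coefficient of $G=G_m$. The moment conditions give

$$R(G)=G(0)+a\mu_{2m,G},\qquad-\tfrac12R(G)=\int uG'G=2ma\mu_{2m,G}.$$

Also $G(0)=P(-1)B_m(0)=\frac{2m+1}{4m}P(-1)^2$. Hence

$$\gamma_m=\frac{2m+1}{4m+1}P(-1)^2\beta(2m)^{1/(2m)}.\tag{9}$$

By (2), the number $4^m\beta(2m)$ is multiplied by $1-\frac3{(4m+3)(4m+5)}$ when $m$ increases by one. At $m=4$ it equals $1792/2431$. So it has a positive limit and is less than $3/4$ for $m\ge4$. Since $P(-1)^2\sim4m/\pi$, we get $\gamma_m\sim m/\pi$.

By Theorem 1 we may assume $m\ge4$. Let $K\in\mathcal K_m$ be optimal. It is bounded and has bounded support, so $M=M_K$ is analytic and bounded on the strip $-\frac12\le\operatorname{Re}s\le2m$. Put

$$\theta=\frac1{4m+1},\qquad\alpha=\pi\theta,\qquad w(y)=\frac{\sin\alpha}{4m(\cosh2\alpha y-\cos\alpha)}.$$

The function $w$ is a probability density. Harmonic measure of the strip at $s=0$ has density $(1-\theta)w$ on the left edge and mass $\theta$ on the right edge. We have $M(0)=1$ and, because $K\ge0$, also $|M(2m+iy)|\le\mu_{2m,K}$. The Poisson inequality for $\log|M|$, which is Hirschman's form of the three lines theorem [7], gives

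$$0\le(1-\theta)\int w(y)\log|M(-\tfrac12+iy)|dy+\theta\log\mu_{2m,K}.$$

Apply Jensen's inequality with the weight $w$ to (1). Since $2\theta/(1-\theta)=1/(2m)$, we obtain

$$\log(4\pi\tau_m)\ge-\int w\log w+2\int w(y)\log|P(-\tfrac12+iy)|dy.\tag{10}$$

*The first integral.* Substitute $e^{2\alpha y}=\sin\phi/\sin(\phi+\alpha)$, where $0<\phi<\pi-\alpha=4m\alpha$. Then

$$w\,dy=\frac{d\phi}{4m\alpha},\qquad w=\frac{\sin\phi\,\sin(\phi+\alpha)}{2m\sin\alpha}.$$

Use $\int_0^\pi\log(2\sin\phi)d\phi=0$, and $\sin\phi\ge\phi\sin\alpha/\alpha$ on $[0,\alpha]$. This gives

$$-\int w\log w=\log(8m\sin\alpha)+\frac1{2m\alpha}\int_0^\alpha\log(2\sin\phi)d\phi\ge\log(8m\sin\alpha)+\frac{\log(2\sin\alpha)-1}{2m}.\tag{11}$$

*The second integral.* For $t>0$, the Poisson formula for the harmonic function $\sinh(2\theta t(2m-x))\cos(2\theta ty)$ gives

$$(1-\theta)\int w(y)\cos(2\theta ty)dy=\frac{\sinh(1-\theta)t}{\sinh t}=e^{-\theta t}-\frac{2\sinh\theta t}{e^{2t}-1}.$$

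As $\sinh\theta t\ge\theta te^{-\theta t}$, it follows that

$$\int w(y)\big(\cos(2\theta ty)-e^{-\theta t}\big)dy\le\frac{e^{-\theta t}}{4m}\Big(1-\frac{2t}{e^{2t}-1}\Big).$$

By Frullani's formula,

$$\log\frac{|2j+\frac12-iy|}{2j+1}=\int_0^\infty e^{-(4j+1)\theta t}\big(e^{-\theta t}-\cos(2\theta ty)\big)\frac{dt}t.$$

Integrating against $w$ and summing over $j$, we find

$$\int w(y)\log|P(-\tfrac12+iy)|dy\ge\log P(-1)-\frac1{4m}\sum_{j=1}^{m-1}q\big((4j+2)\theta\big),\tag{12}$$

where, with $\psi=\Gamma'/\Gamma$,

$$q(x)=\int_0^\infty e^{-xt}\Big(\frac1t-\frac2{e^{2t}-1}\Big)dt=\psi\Big(1+\frac x2\Big)-\log\frac x2.$$

The function $q$ is convex and decreasing, and $q(x)\ge\psi(1)-\log(x/2)$. Its integral over $(0,1)$ is $I=\log(\pi e/2)$. By the midpoint inequality,

$$\sum_{j=1}^{m-1}q\big((4j+2)\theta\big)\le\frac1{4\theta}\int_{4\theta}^{1-\theta}q\le\Big(m+\frac14\Big)I-\big(\psi(1)+1-\log2\theta\big)-\frac{q(1)}4.\tag{13}$$

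Combining (9)–(13) with $\beta(2m)\le\frac344^{-m}$ yields

$$\log\frac{\tau_m}{\gamma_m}\ge\log2-\frac I2-\log\Big(1+\frac1{2m}\Big)-\Big(1+\frac1{2m}\Big)\log\frac\alpha{\sin\alpha}+\frac1{2m}\Big[\log\frac{4\pi}3+\psi(1)+\frac{q(1)-I}4\Big].$$

The first two terms add up to $\log\sqrt{8/(\pi e)}$. The third is at least $-0.5/m$. For $m\geq4$ the fourth is at least $-\frac98\cdot\frac{\alpha^2}5\ge-0.035/m$. Since $q(1)=2+\psi(1)-\log2$, the square bracket exceeds $0.674$. So the last three terms add up to more than $-1/(5m)$. Finally, $\sqrt{8/(\pi e)}\,e^{-1/20}>0.92$. ∎

### 4.5 Proof of Theorem 4

In view of Theorem 3, only an upper bound is needed. We multiply $\beta$ by a factor that has modulus one on the line in (1) and lowers the moment of order $2m$. The inverse transform need not be positive, but we show that a suitable scale mixture of it is.

Fix $\lambda>1$ and put

$$p=2m\lambda,\qquad x_1=2m\lambda^2,\qquad N=2m\lambda^3,\qquad\delta=\tfrac12(1-1/\lambda).$$

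Below, $m$ is large and the positive constants $c,C$ depend only on $\lambda$. Define

$$Q(s)=\prod_{j=0}^m\frac{\Gamma\big(1+\frac{2j+1+s}{2N}\big)}{\Gamma\big(1+\frac{2j-s}{2N}\big)},\qquad F=\beta Q.$$

The function $Q$ is analytic and free of zeros in $|\operatorname{Re}s|<2N$, and $|Q(-\frac12+iy)|=1$. Since $\psi'$ and $\psi''$ are bounded on $\operatorname{Re}z\ge\frac12$,

$$|(\log Q)''|\le C/m,\qquad|(\log Q)'''|\le C/m^2\qquad\text{for }|\operatorname{Re}s|\le N.\tag{14}$$

Let $\Psi=\log F$ on $-1<\operatorname{Re}s<2N$, taken real on the real axis.

*Step 1: decay on vertical lines.* For $a>0$ we have $\log|1+iy/a|=\int_0^\infty(1-\cos yt)e^{-at}\frac{dt}t$. Put $U(t)=(1-\cos yt)\sum_{j=0}^me^{-(2j+1+x)t}$. Then (2) and the product formula for $\Gamma$ give

$$\log\Big|\frac{\beta(x+iy)}{\beta(x)}\Big|=-\int_0^\infty U(t)\frac{dt}t,\qquad\log\Big|\frac{Q(x+iy)}{Q(x)}\Big|=\int_0^\infty U(t)\,\frac{e^{(2x+1)t}-1}{e^{2Nt}-1}\,\frac{dt}t,$$

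for $x>-1$ and for $|x|<2N$, respectively.

For $x\le-\frac12$ the fraction in the second integral is non-positive, so $|Q(x+iy)|\le Q(x)$. For $-\frac12\le x\le x_1$ it is at most $(2x+1)/(2N)\le1-\delta$, by convexity. Thus

$$\frac{|F(x+iy)|}{F(x)}\le\prod_{j=0}^m\Big(1+\frac{y^2}{(2j+1+x)^2}\Big)^{-\delta/2},\qquad-1<x\le x_1.\tag{15}$$

Hence the real function

$$g(u)=\frac1{2\pi}\int F(x+iy)u^{-x-iy-1}dy,\qquad u>0,\tag{16}$$

does not depend on $x\in(-1,x_1]$. By Mellin inversion, $\int_0^\infty u^sg(u)du=F(s)$ for $-1<\operatorname{Re}s<x_1$, with absolute convergence.

*Step 2: positivity at saddle points.* Let $1\le x\le x_1$. At least $x/(2\lambda^2)$ of the indices in (15) satisfy $2j+1+x\le4x$. By Bernoulli's inequality, for $C\le x\le x_1$,

$$\frac{|F(x+i\sqrt x\,\eta)|}{F(x)}\le\Big(1+\frac{\eta^2}{16x}\Big)^{-\delta x/(4\lambda^2)}\le\frac1{1+c\eta^2}.\tag{17}$$

Letting $\eta\to0$ gives $x\Psi''(x)\ge c$. From (2) and (14) we also have $x\Psi''(x)\le C$ and $|\Psi'''(x+iy)|\le C/x^2$.

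At $u=e^{\Psi'(x)}$, formula (16) becomes

$$\frac{2\pi u^{x+1}g(u)}{\sqrt x\,F(x)}=\int\exp\big\{\Psi(x+i\sqrt x\,\eta)-\Psi(x)-i\sqrt x\,\eta\,\Psi'(x)\big\}d\eta.$$

The exponent is $-\frac12x\Psi''(x)\eta^2+O(|\eta|^3x^{-1/2})$, and (17) supplies an integrable majorant. So the integral equals $\sqrt{2\pi/(x\Psi''(x))}+o(1)$ as $x\to\infty$, uniformly in $m$. Consequently there is $x_0$, independent of $m$, such that

$$g(u)>0\quad\text{for}\quad e^{\Psi'(x_0)}\le u\le u_1:=e^{\Psi'(x_1)}.$$

*Step 3: positivity near the origin.* Let $\sigma=m^{-1/2}e^{Q'(0)/Q(0)}$ and $\tilde F(s)=\sigma^{-s}F(s)/F(0)$. By (2) and (14),

$$\tilde F(s)\to\pi^{-1/2}\,\Gamma\big(\tfrac{s+1}2\big)\qquad(m\to\infty),$$

locally uniformly away from the poles. In particular $e^{\Psi'(x_0)}/\sigma$ stays bounded. Moving the line in (16) to $x=-2$ gives

$$\frac{\sigma g(\sigma v)}{F(0)}=\operatorname*{Res}_{s=-1}\tilde F+\frac v{2\pi}\int\tilde F(-2+iy)v^{-iy}dy.$$

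Step 1 and the factors $j=0,1$ of (2) show that $|\tilde F(-2+iy)|\le|\tilde F(-2)|/(1+y^2)$. By dominated convergence, the right side tends to $2\pi^{-1/2}e^{-v^2}$, uniformly for bounded $v>0$. Together with Step 2, this proves that $g>0$ on $(0,u_1]$ for large $m$.

*Step 4: a positive kernel.* Define

$$K(u)=\frac p{2F(0)}|u|^{-p-1}\int_0^{|u|}v^pg(v)dv.$$

It is positive for $0<|u|\le u_1$. By (16) and (17), $|g(v)|\le C\sqrt m\,F(x_1)v^{-x_1-1}$. Convexity of $\Psi$ on $[p,x_1]$ gives $F(x_1)u_1^{p-x_1}\le F(p)$. Therefore

$$\int_{u_1}^\infty v^p|g(v)|dv\le\frac{C\sqrt m}{x_1-p}F(p)<F(p)=\int_0^\infty v^pg(v)dv$$

for large $m$. So $K$ is positive for $|u|>u_1$ as well.

By Fubini's theorem,

$$M_K(s)=\frac p{p-s}\cdot\frac{\beta(s)Q(s)}{Q(0)},\qquad-1<\operatorname{Re}s<p.$$

Thus $K$ is a probability density with $\mu_{2m,K}=\frac\lambda{\lambda-1}\beta(2m)Q(2m)/Q(0)$. On $\operatorname{Re}s=-\frac12$ we have $|M_K|\le|\beta|/Q(0)$. By (1), $K\in\mathcal K_m$ and $R(DK)\le R(G_m)/Q(0)^2$. Hence

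$$\frac{\tau_m}{\gamma_m}\le\frac1{Q(0)^2}\Big(\frac\lambda{\lambda-1}\cdot\frac{Q(2m)}{Q(0)}\Big)^{1/(2m)}.\tag{18}$$

*Step 5: the constant.* Put $\kappa=2\lambda^3$. Passing from Riemann sums to integrals as $m\to\infty$, we get

$$\log Q(0)\to\frac1{2\kappa}\int_0^1\psi\Big(1+\frac t\kappa\Big)dt=\frac12\log\Gamma\Big(1+\frac1\kappa\Big),$$

$$\frac{\log Q(2m)}{2m}\to\frac12\int_0^1\log\frac{\Gamma(1+(t+1)/\kappa)}{\Gamma(1+(t-1)/\kappa)}\,dt.$$

Now let $\lambda\downarrow1$, so that $\kappa\downarrow2$. The last expression tends to $\frac12\int_0^1\log\frac{t+1}2\,dt=\frac12\log\frac2e$. By (18),

$$\limsup_{m\to\infty}\frac{\tau_m}{\gamma_m}\le\frac{\sqrt{2/e}}{\Gamma(3/2)}=\sqrt{\frac8{\pi e}}.$$

Theorem 3 gives the matching lower bound, and $\gamma_m\sim m/\pi$ gives the second form of the statement. ∎

## References

[1] Ascoli, R.G. (2018) Limitations of Richardson extrapolation for kernel density estimation. arXiv:1812.08619.

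[2] Bernis, F. (1984) Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Communications in Partial Differential Equations* **9**, 271–312.

[3] Cohn, H. and Elkies, N. (2003) New upper bounds on sphere packings I. *Annals of Mathematics* **157**, 689–714.

[4] Edwin, R. (2026) Fourier inequalities and sign uncertainty II. arXiv:2611.08224.

[5] Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985) Kernels for nonparametric curve estimation. *Journal of the Royal Statistical Society B* **47**, 238–252.

[6] Granovsky, B.L. and Müller, H.-G. (1989) On the optimality of a class of polynomial kernel functions. *Statistics & Decisions* **7**, 301–312.

[7] Hirschman, I.I. (1952) A convexity theorem for certain groups of transformations. *Journal d'Analyse Mathématique* **2**, 209–218.

[8] Jones, M.C. and Foster, P.J. (1993) Generalized jackknifing and higher order kernels. *Journal of Nonparametric Statistics* **3**, 81–94.

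[9] Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (2014) Improving bias in kernel density estimation. *Statistics & Probability Letters* **94**, 106–112.

[10] OpenAI (2026) *Ten advances in mathematics and theoretical computer science*, Chapter 1.

[11] Robbins, H. (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. *Journal of Optimization Theory and Applications* **31**, 85–99.

[12] Sakhanenko, L. (2016) In search of an optimal kernel for a bias correction method for density estimators. Manuscript, Michigan State University.

[13] Schucany, W.R. and Sommers, J.P. (1977) Improvement of kernel type density estimators. *Journal of the American Statistical Association* **72**, 420–423.

[14] Wand, M.P. and Schucany, W.R. (1990) Gaussian-based kernels. *Canadian Journal of Statistics* **18**, 197–204.

[15] Zhao, L.H. (1997) Minimax linear estimation in a white noise problem. *Annals of Statistics* **25**, 745–755.
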